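# Threshold Bandit, With One Bit of Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Threshold Bandit* problem, a learner sees a threshold in $\{1,\dots,m\}$, picks one of $K$ arms, and earns a unit reward if that arm's sample meets the threshold. The existing feedback models reveal the value of the sample, either always or upon failure. We ask what happens when only the reward is revealed, as when an order is simply filled or rejected. We show that for all $K\ge2$, $m$ and $T$, the minimax regret against adversarial thresholds is, up to universal constants,

$$\min\Big\{T,\ \sqrt{KmT},\ T^{2/3}\big(K+\log_+(m^3/T)\big)^{1/3}\Big\}.$$

General contextual bandit methods pay for the *product* of $K$ and the logarithm. The true cost is their *sum*. It is attained by a polynomial-time algorithm that uses neither confidence bounds nor importance weights.

## 1 Introduction

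In a multi-armed bandit problem, a learner repeatedly picks one of $K$ arms and hears only about the arm it picked. The worst-case regret over $T$ rounds is of order $\sqrt{KT}$ (Auer et al., 2002; Audibert and Bubeck, 2009). When rounds carry side information and the learner competes with a class $\Pi$ of policies, the standard guarantee is the $O(\sqrt{KT\log|\Pi|})$ bound of EXP4 (Auer et al., 2002). The number of arms multiplies the complexity of the class, because each fact about the best policy may have to be bought by trying every arm.

Abernethy, Amin and Zhu (2016) introduced the Threshold Bandit, in which the side information is a number $c^t$ and arm $i$ pays $\mathbb I[X_i^t\ge c^t]$. They analyze two kinds of feedback and give three applications.

1. **Packet delivery.** The travel time is always seen. This is their *uncensored* feedback.
2. **Supplier selection.** The quality of a product is seen when it is rejected. This is their *censored* feedback.
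3. **Dark pool brokerage.** The pool either executes an order or rejects it.

The third application fits neither model, since an all-or-nothing order never reveals how much liquidity was there. We study this missing case, which we call *one-bit feedback*. Samples can no longer be reused across thresholds. The only remaining link is monotonicity: an arm that does well at one threshold does at least as well below it.

The learner must therefore discover both *which arm* reaches a given success rate and *up to which threshold* it does so. Known methods multiply these two costs. Since the best success rate is monotone, some policy that changes arms at only $s$ thresholds is $1/s$-optimal. There are at most $(Km)^{s+1}$ such policies, so EXP4 with the best $s$ has regret $O(T^{2/3}(K\log(Km))^{1/3})$. Reductions to regression (Foster and Rakhlin, 2020) also multiply $K$ by a complexity term.

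The exponent $2/3$ is familiar from Lipschitz contextual bandits (Rigollet and Zeevi, 2010; Slivkins, 2014). Closest to our setting, Chatterjee and Sen (2021) obtain it, up to logarithms, for monotone rewards and i.i.d. contexts. Kotłowski et al. (2016) study monotone functions under adversarial order, with full information and squared loss. Han et al. (2020) separate random from adversarial contexts in ordered bandits, but there each observation can be reused at every context. To our knowledge, the joint dependence on $K$ and $m$ in our problem has not been determined.

We present three results. First, we give a form of binary search that cannot be derailed by irrelevant requests. Second, we use it to build an algorithm whose regret depends on $K+\log m$. For example, when $K=\log m=\sqrt T$, the EXP4 bound is vacuous and ours is $O(T^{5/6})$. Third, we prove matching lower bounds for all parameter values.

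Throughout, $\log$ has base 2, $\log_+=\max\{\log,0\}$, and hidden constants are universal.

## 2 A One-Sided View of Binary Search

We begin with a deterministic problem. Let $J$ be a finite interval of integers, and write $J_{\ge y}$ and $J_{>y}$ for its upper parts. At each step $s$ we receive an arbitrary *request* $c_s\in J$ and answer with a *pivot* $\theta_s\in J_{\ge c_s}$.

Fix a hidden point $x\in J$. Call step $s$ *low* if $c_s\le x$. Call a low step $s$ *refuted* if there is a later low step and, for the first such step $s'$,

$$c_s\in[c_{s'},x]\qquad\text{or}\qquad\theta_s\in[c_{s'},x].\tag{1}$$

In the application, a low step is a missed opportunity and a refuted step supplies evidence against an arm. We therefore want a constant fraction of the low steps to be refuted. The difficulty is that we are never told which steps are low, and there may be arbitrarily many others.

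As in binary search with errors (Rivest et al., 1980; Karp and Kleinberg, 2007), we answer with a weighted median. We keep weights $w$ on $J$, initially all 1, and a stack of pivots, initially empty.

**PIVOT Algorithm:** on request $c$,

1. If the stack holds pivots that are at least $c$, let $y$ be the smallest of them. Divide $w$ by 4 on $J_{\ge y}$ and remove all these pivots.
2. Multiply $w$ by $4/3$ on $J_{\ge c}$. Push and return a point $\theta\in J_{\ge c}$ such that $[c,\theta)$ and $J_{>\theta}$ each carry at most half the weight of $J_{\ge c}$.

Part 1 divides only once, however many pivots it removes. This is still enough to control the total weight, which serves as our potential.

**Lemma 1.** *After every step, $w(J)\le2|J|$.*

The proof is a short induction and appears in the appendix.

**Theorem 1.** *For every finite request sequence and every $x\in J$, the number $N$ of low steps and the number $G$ of refuted steps satisfy*

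$$N\log(4/3)\le\log(2|J|)+2G.$$

*Proof.* The weight $w(x)$ is multiplied by $4/3$ exactly $N$ times. Suppose it is divided by 4 at step $s'$. Then some pivot $y$ on the stack satisfies $c_{s'}\le y\le x$. Both $s'$ and the step that pushed $y$ are low. Let $s$ be the last low step before $s'$.

If $y$ was pushed at step $s$, then $\theta_s=y\in[c_{s'},x]$. Otherwise $y$ was pushed earlier and survived step $s$, so $c_{s'}\le y<c_s\le x$. In both cases $s$ is refuted, and different steps $s'$ give different steps $s$. Hence $(4/3)^N4^{-G}\le w(x)\le2|J|$. $\square$

## 3 The One-Bit Threshold Bandit Model

There are $K\ge2$ arms, and thresholds lie in $M=\{1,\dots,m\}$. Arm $i$ has an unknown survival function $F_i(c)=\Pr(X_i\ge c)$, which may be any nonincreasing map from $M$ to $[0,1]$. On each round $t=1,\dots,T$:

1. An adversary, who knows the $F_i$ and the history, announces $c^t\in M$.
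2. The learner picks an arm $I^t$, which draws a fresh sample $X^t_{I^t}$.
3. The learner receives $R^t=\mathbb I[X^t_{I^t}\ge c^t]$ and observes nothing else.

Let $V(c)=\max_iF_i(c)$, which is also nonincreasing. The regret is

$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\big(V(c^t)-F_{I^t}(c^t)\big)=\mathbb E\sum_{t=1}^T\big(V(c^t)-R^t\big).$$

Let $\mathcal R(K,m,T)$ be the smallest worst-case regret of a learner that knows $K$, $m$ and $T$.

**Theorem 2.** *For all $K\ge2$ and $m,T\ge1$,*

$$\mathcal R(K,m,T)=\Theta\Big(\min\Big\{T,\ \sqrt{KmT},\ T^{2/3}\big(K+\log_+(m^3/T)\big)^{1/3}\Big\}\Big).$$

*The lower bound holds even for threshold sequences fixed before play begins.*

Sections 4 and 5 develop the algorithm. Section 6 gives the lower bounds and completes the proof.

## 4 LEDGER: An Account-Based Test for One Reward Level

We first handle a single question: is a success rate of $v$ available at threshold $c$? A *ledger* has four parameters: an interval $J\subseteq M$, a level $v\le1$, a slack $\Delta\in(0,v]$, and a rate $p\in(0,1]$. When queried at $c\in J$, it answers YES or NO. A YES is a promise to earn $v-\Delta$, and the caller may or may not ask the ledger to play that round. A NO is *false* if $V(c)\ge v$.

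The ledger keeps *accounts*. An account $(i,\theta)$ has an arm $i$, a *limit* $\theta\in J$, and a balance that starts at $1+1/\Delta$. It is *solvent* until its balance falls below 1, and *bankrupt* from then on.

Let $A_i$ be the current number of solvent accounts of arm $i$. Let $B_i(y)$ be the number of its bankrupt accounts with limit at most $y$. The *reach* of arm $i$ is

$$u_i=\max\{y\in J:\ 30B_i(y)\le A_i\},\qquad\max\emptyset=-\infty.$$

Since $B_i$ is nondecreasing, $u_i\ge y$ holds exactly when $30B_i(y)\le A_i$.

---

**Algorithm 1** LEDGER$(J,v,\Delta,p)$

**Query at $c$.** If some solvent account has limit at least $c$, answer YES. Otherwise answer NO and, with probability $p$, take the following *step*:

1. Send the request $c$ to this ledger's copy of PIVOT and receive $\theta$.
2. Let $i$ be an arm of largest reach, and let $i'$ be a uniformly random arm.
3. Open three new accounts: $(i,c)$, $(i,\theta)$ and $(i',c)$.

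**Play at $c$** (only after a YES). Take the oldest solvent account with limit at least $c$. Pull its arm, observe the reward $R$, and add $R-(v-\Delta)$ to its balance.

---

Exploring at random after a NO is the device of apple tasting (Helmbold et al., 2000). Giving hypotheses an allowance and charging them for broken promises appears in Oesterheld et al. (2023). The additive bound below comes from the choice of which accounts to open.

**Theorem 3.** *Suppose a ledger is queried at most $T$ times, with queries and plays chosen adaptively. Then*

$$\mathbb E\sum_{\text{plays}}(v-\Delta-R)\le\frac{6p}{\Delta}\,\mathbb E[\#\text{queries}],\tag{2}$$

$$\mathbb E[\#\text{false NOs}]\le\frac{110K+5\log(2|J|)}{p}.\tag{3}$$

For (3) we may assume that $V\ge v$ somewhere on $J$. Let $x$ be the largest such point, and fix an arm $i^*$ with $F_{i^*}(x)\ge v$. A NO at $c$ is false exactly when $c\le x$. We define low and refuted steps with respect to this $x$, and call a low step *misled* if $u_{i^*}<x$ when the step chooses its arm.

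**Lemma 2.** *The expected number of misled steps is at most $10K$.*

*Proof.* Call an account *sound* if its arm is $i^*$ and its limit is at most $x$. Number the sound accounts in order of opening. Let $(U_{k,r})$ be an array of independent uniform variables on $[0,1]$. Generate the $r$th sample of the $k$th sound account from $U_{k,r}$ by inverse transform, so that its reward at threshold $c$ is

$$\mathbb I[U_{k,r}\le F_{i^*}(c)]\ \ge\ \mathbb I[U_{k,r}\le v].$$

This does not change the law of the process. The inequality holds because the account plays only at $c\le x$.

Put $S_{k,n}=\sum_{r\le n}(v-\Delta-\mathbb I[U_{k,r}\le v])$, and call the index $k$ *unsafe* if $\sup_nS_{k,n}>1/\Delta$. A sound account can go bankrupt only if its index is unsafe. By Hoeffding's lemma, $\exp(8\Delta S_{k,n})$ is a supermartingale in $n$. By the maximal inequality, each index is therefore unsafe with probability at most $e^{-8}$, independently of the others. The number $Y_k$ of unsafe indices among the first $k$ satisfies

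$$\Pr(Y_k>k/31)\le e^{-5k/31}\,\mathbb Ee^{5Y_k}\le\exp\big(k(e^{-3}-5/31)\big)\le e^{-k/10}.$$

Consider a low step before which exactly $k$ sound accounts have been opened. Then $B_{i^*}(x)\le Y_k$ and $A_{i^*}\ge k-Y_k$. So the step can be misled only if $Y_k>k/31$, which requires $k\ge1$.

Now condition on the whole array. The random arms $i'$ remain uniform and independent of the past, so each low step opens a sound account with conditional probability at least $1/K$. For each $k$, the expected number of low steps that begin with exactly $k$ sound accounts opened is thus at most $K$. The expected number of misled steps is at most $K\sum_{k\ge1}e^{-k/10}\le10K$. $\square$

*Proof of Theorem 3.* A play lowers a balance by at most 1, so no balance is ever negative. The sum in (2) is therefore at most the total of the initial balances. Each step contributes $3(1+1/\Delta)\le6/\Delta$ to this total, and each query causes a step with probability at most $p$. This proves (2).

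For (3), let $N$, $G$ and $Z$ count the low, refuted and misled steps. Suppose step $s$ is refuted and chose $i$ as its arm of largest reach. Let $s'$ be the next low step. By (1), one of the accounts $(i,c_s)$ and $(i,\theta_s)$ opened at step $s$ has its limit in $[c_{s'},x]$. The ledger answered NO at $c_{s'}$, so this account is bankrupt by step $s'$ and counts toward $B_i(x)$ from then on.

Let $g_i$ be the number of refuted steps that chose arm $i$ and were not misled. If $g_i\ge1$, consider the last of them. By the previous paragraph, $B_i(x)\ge g_i-1$ at that step. Since the step is not misled, we also have $u_i\ge u_{i^*}\ge x$. Hence

$$g_i-1\le B_i(x)\le A_i/30.$$

At a low step, every solvent account has limit below the current request, and hence below $x$. Such an account was itself opened at a low step. So $A_i\le n_i$, where $n_i$ is the total number of accounts of arm $i$ ever opened at low steps. Since $\sum_in_i=3N$,

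$$G\le Z+\sum_i g_i\le Z+K+N/10.$$

Substituting into Theorem 1 and using $\log(4/3)>2/5$ gives

$$N\le5\log(2|J|)+10K+10Z.$$

By Lemma 2, $\mathbb EN\le5\log(2|J|)+110K$. Finally, $\mathbb EN=p\,\mathbb E[\#\text{false NOs}]$. $\square$

## 5 LADDER: A Multi-Scale Algorithm Based on Ledgers

On each round, LADDER uses ledgers to search for $V(c^t)$ from coarse scales to fine ones. It then lets the ledger with the highest promise play. A false NO at a coarse scale is expensive, but accounts at that scale are cheap, so coarse ledgers take steps more often. Random checks at scale-dependent rates are also used in nonstationary bandits (Auer et al., 2019).

Fix an integer $L\ge1$ and let $\varepsilon=(3/4)^L$. For $0\le j\le L$, define

$$\Delta_j=\tfrac14(3/4)^j,\qquad p_j=\varepsilon^{3/2}(3/4)^{j/2}.$$

For each stage $j<L$, cut $M$ into consecutive *blocks* of length $\lceil m\Delta_j\rceil$, the last possibly shorter. There are at most $2/\Delta_j$ blocks. For every block $J$ and every positive multiple $v\le1$ of $\Delta_j$, keep a separate LEDGER$(J,v,\Delta_j,p_j)$.

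---

**Algorithm 2** LADDER, on round $t$

1. Observe $c^t$ and set $a_0=0$.
2. For $j=0,\dots,L-1$:
   - Let $J$ be the stage-$j$ block containing $c^t$, and let $v$ be the multiple of $\Delta_j$ in $[a_j+2\Delta_j,\ a_j+3\Delta_j)$.
   - Query the stage-$j$ ledger for $(J,v)$ at $c^t$. If $v>1$, take the answer to be NO.
   - On YES, set $a_{j+1}=v-\Delta_j$. On NO, set $a_{j+1}=a_j$.
3. Let the last ledger that answered YES play. If there is none, pull any arm.

---

Ledgers can be created on first use, and the weights of PIVOT are piecewise constant with $O(T)$ pieces. The running time is therefore polynomial in $K$, $T$, $L$ and $\log m$.

**Theorem 4.** *The regret of LADDER satisfies*

$$\mathrm{Regret}_T=O\Big(\varepsilon T+\frac{K+\log(2+m\varepsilon)}{\varepsilon^2}\Big).$$

*Proof.* Write $a^t$ for the value of $a_L$ on round $t$, and split

$$V(c^t)-R^t=(a^t-R^t)+(V(c^t)-a^t).$$

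*The first term.* If a ledger plays, then $a^t$ is its promise. Otherwise $a^t=0$ and the term is nonpositive. Each stage receives at most $T$ queries in total, so (2) gives

$$\mathbb E\sum_t(a^t-R^t)\le\sum_{j<L}\frac{6p_jT}{\Delta_j}.\tag{4}$$

*The second term.* If no false NO occurs before stage $j$ of round $t$, then

$$V(c^t)\le a_j+4\Delta_j.\tag{5}$$

This is trivial for $j=0$. A YES raises $a_j$ by at least $\Delta_j$, while a correct NO gives $V(c^t)<v<a_j+3\Delta_j$. Either way (5) passes to the next stage, because $4\Delta_{j+1}=3\Delta_j$.

On a round with no false NO, we conclude that $V(c^t)-a^t\le4\Delta_L=\varepsilon$. Suppose instead that the first false NO occurs at stage $j$ and level $v$. Then (5) gives

$$V(c^t)-a^t\le4\Delta_j\qquad\text{and}\qquad v\le V(c^t)\le v+2\Delta_j.$$

Call a stage-$j$ ledger $(J,v)$ *critical* if $v\le V(c)\le v+2\Delta_j$ for some $c\in J$. Only a critical ledger can give the first false NO of a round, and being critical depends only on $V$.

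A block on which $V$ falls by $d$ has at most $d/\Delta_j+3$ critical levels. These falls sum to at most 1, so stage $j$ has at most $7/\Delta_j$ critical ledgers. Applying (3) to each of them,

$$\mathbb E\sum_t(V(c^t)-a^t)\le\varepsilon T+\sum_{j<L}\frac{28}{p_j}\Big(110K+5\log\big(2\lceil m\Delta_j\rceil\big)\Big).\tag{6}$$

*Summing over stages.* With $r=L-j$, we have

$$\frac{p_j}{\Delta_j}=4\varepsilon(3/4)^{r/2},\qquad\frac1{p_j}=\frac{(3/4)^{r/2}}{\varepsilon^2},\qquad\log\big(2\lceil m\Delta_j\rceil\big)\le\log(2+m\varepsilon)+r.$$

Since $\sum_{r\ge1}(1+r)(3/4)^{r/2}$ converges, adding (4) and (6) proves the theorem. $\square$

## 6 Known vs. Adversarial Thresholds

The two terms in the sum have different sources. One is present for every ordering of the thresholds. The other comes from not knowing where the thresholds will fall. Both lower bounds adapt standard constructions and are proved in the appendix.

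### 6.1 Known Thresholds

**Theorem 5.** *There is a multiset of $T$ thresholds such that, for every ordering of it announced in advance, every learner has regret $\Omega(\min\{T,\sqrt{KmT},K^{1/3}T^{2/3}\})$ on some instance.*

For a fixed sequence, the usual binning argument attains $O(K^{1/3}T^{2/3})$ whenever the learner can tell the rank of each threshold in the sequence. Form groups of $n$ consecutive ranks, and run the INF algorithm of Audibert and Bubeck (2009) in each group. Its expected regret against any fixed arm is $O(\sqrt{Kn})$. The arm that is best at a group's largest threshold loses at most $n$ times the fall of $V$ across that group. The total is $O(T\sqrt{K/n}+n)$, and we take $n=\lceil K^{1/3}T^{2/3}\rceil$.

This covers the increasing, decreasing and cyclic orders considered by Abernethy et al. (2016). None of them incurs a logarithmic term under one-bit feedback.

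### 6.2 Bisection Order

The logarithmic term is forced by sequences that home in on the points where the best arm changes.

**Theorem 6.** *Let $d$ be an integer with $1\le d\le\min\{T,\frac13\log(m^3/T)\}$. For every learner, there are an instance and a fixed threshold sequence on which its regret is at least $d^{1/3}T^{2/3}/128$.*

In particular, arbitrary real thresholds force linear regret, even with two arms. We can now assemble the main result.

*Proof of Theorem 2.* Put $\Lambda=\log_+(m^3/T)$ and $\kappa=K+\Lambda$. For the lower bound, apply Theorem 5 if $\Lambda\le3K$. Otherwise apply Theorem 6 with $d=\min\{T,\lfloor\Lambda/3\rfloor\}$.

For the upper bound, it suffices to attain each of the three terms separately. The term $T$ is trivial.

For the second term, assume $m\le T$ and let $n=\lceil T/m\rceil$. The MOSS algorithm has regret $O(\sqrt{Kn})$ over $n$ rounds of a stochastic bandit (Audibert and Bubeck, 2009). Run a separate copy for each threshold, restarting it after every $n$ uses. At most $2m$ runs begin, and cutting a run short cannot increase its regret. The total is $O(\sqrt{KmT})$.

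For the third term, assume $\kappa<T$. Run LADDER with the least $L$ for which $\varepsilon\le(\kappa/T)^{1/3}$. Then $m\varepsilon\le(\kappa2^\Lambda)^{1/3}$, so $\log(2+m\varepsilon)=O(\kappa)$. Theorem 4 gives regret $O(\kappa^{1/3}T^{2/3})$. $\square$

Two questions remain. LADDER is tuned for the worst case, and we do not know whether the two costs also add in gap-dependent bounds. In addition, PIVOT relies on the thresholds being totally ordered. It would be interesting to know what replaces it when a sample must meet several thresholds at once.

## A Omitted Proofs

*Proof of Lemma 1.* We prove the following claim by induction on $k$, for arbitrary starting weights and stack.

> Let $H$ be an upper part of $J$ containing no pivot of the stack. Then $k$ consecutive requests in $H$ multiply $w(H)$ by at most 2.

Such requests neither change weights outside $H$ nor remove pivots outside $H$. The lemma is the case $H=J$, and the case $k=0$ is trivial.

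Let $c$ be the first request and $\theta$ its pivot. Before this step, let $W=w(J_{\ge c})$, and let $\alpha$ and $\beta$ be the weights of $[c,\theta)$ and $J_{>\theta}$. Part 1 of the step does nothing, so $\alpha,\beta\le W/2$. After the step, $J_{>\theta}$ contains no pivot.

Suppose first that all the remaining requests lie in $J_{>\theta}$. By induction, the final weight of $J_{\ge c}$ is at most

$$\tfrac43\big((W-\beta)+2\beta\big)\le2W.$$

The rest of $H$ is unchanged, so the claim holds.

Otherwise, consider the first later request that is at most $\theta$. By induction, the intervening steps at most double the weight of $J_{>\theta}$. In part 1 of this request, the smallest pivot removed is $\theta$, and no pivot in $H$ survives. At that moment the weight of $J_{\ge c}$ is at most

$$\tfrac43\Big(\alpha+\tfrac14\cdot2(W-\alpha)\Big)=\tfrac23(W+\alpha)\le W.$$

Thus $H$ again contains no pivot, and its weight is no larger than at the start. Starting from this state, part 1 of the current request would do nothing. What remains is therefore a run of fewer than $k$ requests in $H$, and the induction hypothesis finishes the proof. $\square$

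The next two proofs use Pinsker's inequality and the following bound on the Bernoulli divergence, measured in nats:

$$\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le\frac{16}3(p-q)^2\qquad\text{for }q\in[\tfrac14,\tfrac34].\tag{7}$$

*Proof of Theorem 5.* We place the hard instance of Auer et al. (2002) on each step of a staircase. If $T\ge K$, set

$$b=\min\{m,\lfloor(T/K)^{1/3}\rfloor\},\qquad\gamma=\tfrac18\sqrt{Kb/T}.$$

If $T<K$, set $b=1$ and $\gamma=1/8$. With $n=\lfloor T/b\rfloor$, both cases give $b\gamma\le1/8$ and $n\gamma^2\le K/64$. The multiset consists of $n$ copies of each of $1,\dots,b$, padded with copies of 1.

Draw independent uniform arms $i_1,\dots,i_b$. Put

$$F_i(g)=\tfrac12-g\gamma+\gamma\,\mathbb I[i=i_g]\quad\text{for }g\le b,$$

and $F_i=0$ beyond $b$. These functions are nonincreasing.

Fix $g$, condition on all $i_h$ with $h\ne g$, and consider the history through the $n$th occurrence of threshold $g$. Let $n_i$ count the pulls of arm $i$ at that threshold. Write $\mathbb E_i$ for expectation given $i_g=i$, and $\mathbb E_0$ for expectation when no arm has the bonus at $g$. The chain rule, (7) and Pinsker's inequality give

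$$\mathbb E_in_i\le\mathbb E_0n_i+n\sqrt{\tfrac83\gamma^2\,\mathbb E_0n_i}.$$

By Jensen's inequality, the average of the right side over $i$ is at most $n/K+n\sqrt{8\gamma^2n/(3K)}\le3n/4$. Each $g$ therefore contributes expected regret at least $n\gamma/4$. The total is at least $T\gamma/8$, which has the claimed order. $\square$

*Proof of Theorem 6.* We combine a staircase with the repeated-query tree of Ben-David et al. (2009). Set

$$b=\lfloor(T/d)^{1/3}\rfloor,\qquad n=b^2,\qquad\gamma=\frac1{8b}.$$

Since $b2^d\le m$, the first $b2^d$ thresholds form $b$ consecutive blocks of length $2^d$. Choose an independent uniform point $x_g$ in each block $g$. With $\mu_g=\frac34-(2g-1)\gamma$, define on that block

$$F_1(c)=\mu_g,\qquad F_2(c)=\begin{cases}\mu_g+\gamma&\text{if }c\le x_g,\\ \mu_g-\gamma&\text{if }c>x_g.\end{cases}$$

These values lie in $[\frac12,\frac34]$. Set all other values of all arms to zero. Every $F_i$ is nonincreasing, because $\mu_g-\gamma=\mu_{g+1}+\gamma$.

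The sequence visits the blocks in turn and spends $d$ phases in each. It keeps an interval of candidates for $x_g$, initially the whole block. A phase presents the smallest point of the upper half of this interval $n$ times, and then keeps the half containing $x_g$. This takes $bdn\le T$ rounds, and any remaining rounds use threshold 1. The sequence is determined by $x_1,\dots,x_b$.

At the start of a phase, all remaining candidates give the same law to the history. So, given the history, arm 2 is equally likely to have mean $\mu_g+\gamma$ or $\mu_g-\gamma$ during the phase. By (7), the two laws of the phase's observations have divergence at most $\frac{64}3n\gamma^2=\frac13$. Their total variation distance is therefore at most $1/2$.

On every round of the phase, the learner thus misses the best arm with probability at least $1/4$, at a cost of at least $\gamma$. The expected regret is at least

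$$\frac{bdn\gamma}4=\frac{db^2}{32}\ge\frac{d^{1/3}T^{2/3}}{128}.$$

Some fixed choice of $x_1,\dots,x_b$ gives at least this much regret. $\square$
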